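# The exact asymptotic cost of reaching the region of accessibility along a holomorphic Newton path

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear equations in Banach spaces; Chebyshev's method; Multipoint iteration; Region of accessibility; Continuation; Hyperbolic distance; Information-based complexity

**Abstract.** Consider holomorphic systems of $n\ge2$ equations whose Newton path continues to a known Jordan domain $D\ni 0,1$ and satisfies there the Newton–Kantorovich bounds with parameter $a=K\beta\eta$. For fixed $n$ and $D$, and in exact arithmetic, the worst-case number of scalar evaluations needed to reach the region of accessibility of the solution is $(V(d)+o(1))\,n\ln a$ as $a\to\infty$. Here $d$ is the hyperbolic distance from $0$ to $1$ in $D$, and $V$ is an explicitly characterized function with $0\le V(d)-4d/\pi^2<0.346$. A multipoint Chebyshev method comes arbitrarily close to this constant with a number of Jacobians independent of $a$. Neither higher derivatives nor randomization can improve it.

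## 1. Introduction

Since Kantorovich's work of 1948, the quality of a starting point $x_0$ for an equation $F(x)=0$ has been measured by the number $a=K\beta\eta$. Here $\beta$ bounds $[F'(x_0)]^{-1}$, $\eta$ bounds the first Newton step and $K$ is a Lipschitz constant of $F'$ on a suitable ball. Newton's method converges if $a\le1/2$ [1].

Ezquerro and Hernández [2] judge an iteration by its cost and by its region of accessibility, that is, the set of starting points from which it converges. They replace the second derivative in Chebyshev's method by one extra value of $F$:

$$
\begin{cases}
F'(x)\,\delta=-F(x),\\
F'(x)\,\gamma=-p^{-2}\big((p-1)F(x)+F(x+p\delta)\big),\quad p\in(0,1],\\
x^+=x+\delta+\gamma.
\end{cases}\tag{1}
$$

They prove convergence for $a<0.3266\ldots$, and they cover $a<1/2$ by a predictor phase whose length they estimate a priori. This suggests a question that joins their two criteria: how many evaluations must the best possible predictor spend when $a$ is large?

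The recent bounds on the local order of multipoint methods [3,4] do not address this question. Far from a solution one usually follows a homotopy path. Newton continuation takes a number of steps at most proportional to a condition length [5], and lower bounds for that particular method are given in [6]. When $F'$ is only Lipschitz, a cost linear in a Kantorovich-type parameter is unavoidable for Gauss–Newton-type methods on underdetermined systems [7]. For analytic systems, high-order predictors are used in practice [8,9], and Beltrán and Shub [10, Section 4] call for a comparison of their total cost. By analogy with analytic differential equations [11], one expects a variable order to give a logarithmic cost. We know of no earlier determination of the optimal cost over all algorithms.

In this paper we determine it asymptotically. We assume that $F$ is holomorphic and that the Kantorovich bounds hold along the Newton path for all parameter values in a known Jordan domain $D$. For fixed $n\ge2$ and $D$, in exact arithmetic and with evaluations counted as in [2], the worst-case cost is

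$$
(V(d)+o(1))\,n\ln a,\qquad a\to\infty. \tag{2}
$$

Here $d$ is the hyperbolic distance from $0$ to $1$ in $D$, and $V$ is determined by

$$
V(0)=0,\qquad \int_0^\tau \ln\coth\frac{\tau-s}{2}\;V'(s)\,ds=1\quad(\tau>0).
$$

Thus each additional value of $F$ multiplies the accessible range of $a$ by $e^{1/V(d)}$ in the limit, and no algorithm does better. The device behind (1) supplies the optimal constant, because it yields one Taylor coefficient of the path for each value of $F$.

In Section 2 we state the problem and solve the extremal problem that defines $V$. In Section 3 we extend (1) to arbitrary order and construct the predictor, which we analyse in Section 4. Its extrapolation formula is classical [12], as is the role of Blaschke products in optimal recovery [13]; for conformal re-expansion at one point, see [14]. In Section 5 we prove the lower bound. We hide a path in a thin tube, an idea used for fixed points in [15], and we draw the path from the Gaussian power series of Peres and Virág [16]. For deterministic algorithms the bound also holds on polynomial systems of unrestricted degree. Section 6 contains an example.

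## 2. Preliminary analysis

Let $X,Y$ be complex Banach spaces, $\Omega\subseteq X$ open, $F:\Omega\to Y$ holomorphic and $x_0\in\Omega$. Let $D\subset\mathbb C$ be a bounded Jordan domain containing $0$ and $1$. We suppose that there is a holomorphic map $\xi:D\to\Omega$, the *Newton path*, with

$$
\xi(0)=x_0,\qquad F(\xi(t))=(1-t)F(x_0),
$$

such that, for every $t\in D$:

**(i)** $[F'(\xi(t))]^{-1}$ exists and has norm at most $\beta$;

**(ii)** $\|[F'(\xi(t))]^{-1}F(x_0)\|\le\eta$, that is, $\|\xi'(t)\|\le\eta$;

**(iii)** $B(\xi(t),1/(K\beta))\subseteq\Omega$, and $\|F''\|\le K$ on this ball.

Rescaling $x$ and $F$ changes $K,\beta,\eta$ in any way that preserves $a=K\beta\eta$. We therefore denote this class of problems by $\mathcal P(D,a)$.

The point $x^*=\xi(1)$ is a solution. An algorithm *succeeds* if its output $\hat x$ satisfies

$$
\|\hat x-x^*\|\le\frac1{8K\beta}. \tag{3}
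$$

Such a point lies in the region of accessibility. Indeed, take $K=\beta=1$. The Banach lemma and Taylor's formula give $\|[F'(\hat x)]^{-1}\|\le 8/7$ and $\|[F'(\hat x)]^{-1}F(\hat x)\|\le15/112$, so the Kantorovich parameter at $\hat x$ is below $0.16$. The balls required in [2, Theorems 4.2 and 4.4] have radius below $0.2$. Hence Newton's method and (1) converge from $\hat x$ to $x^*$, which is the only zero in $B(x^*,1)$.

**Remark 1.** Suppose that the three bounds hold at every point of $B(x_0,(\varrho+1/a)\eta)$, with $\varrho>1$. Picard iteration for $\xi'=-[F'(\xi)]^{-1}F(x_0)$ then gives (i)–(iii) with $D=\{|t|<\varrho\}$. A general homotopy $H(x,t)=0$ takes the above form through $F(t,x)=(t-1,H(x,t))$.

To count evaluations, let $X=Y=\mathbb C^n$ with the Euclidean norm. An algorithm knows $D,x_0,K,\beta,\eta$. It successively chooses points $x$ and orders $k\ge0$, and receives either $F^{(k)}(x)$ or the message that $x\notin\Omega$. Such a request costs

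$$
n\binom{n+k-1}{k}
$$

scalar evaluations. For $k=0,1,2$ these are the counts $n$, $n^2$ and $n^2(n+1)/2$ of [2]. The requests and the output are arbitrary Borel functions of all earlier answers and, for a randomized algorithm, of a random seed.

Let $\operatorname{comp}(n,D,a)$ be the least budget with which a deterministic algorithm succeeds on every problem in $\mathcal P(D,a)$. Define $\operatorname{comp}^{\rm ran}(n,D,a)$ in the same way for randomized algorithms that succeed on each problem with probability at least $1/2$.

We now introduce the function $V$. For $z,w$ in the unit disc $\mathbb D$, and for $s>0$, put

$$
b_z(w)=\frac{w-z}{1-\bar zw},\qquad \operatorname{dist}(z,w)=2\operatorname{artanh}|b_z(w)|,\qquad g(s)=\ln\coth\frac s2 .
$$

Then $\operatorname{dist}$ is the hyperbolic distance, $g$ decreases from $\infty$ to $0$, and $|b_z(w)|=e^{-g(\operatorname{dist}(z,w))}$. The hyperbolic distance $d$ from $0$ to $1$ in $D$ is defined by transporting $\operatorname{dist}$ with a conformal map.

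**Lemma 2.1.** *There is a unique positive, continuous, nonincreasing function $v$ on $(0,\infty)$, integrable near $0$, such that*

$$
\int_0^\tau g(\tau-s)\,v(s)\,ds=1,\qquad \tau>0. \tag{4}
$$

*If $V(d)=\int_0^d v$, then $V(d)-4d/\pi^2$ is nonnegative and nondecreasing, and it tends to $28\zeta(3)/\pi^4=0.3455\ldots$ as $d\to\infty$.*

**Proof.** Since $g(s)=2\sum_{j\text{ odd}}e^{-js}/j$, its Laplace transform is

$$
\hat g(z)=\sum_{j\text{ odd}}\frac{2}{j(z+j)}=\frac{\pi^2}4-\frac74\zeta(3)z+O(z^2)\qquad(z\to0).
$$

A Stieltjes function is a function on $(0,\infty)$ of the form $c_\infty+c_0/z+\int_{(0,\infty)}(z+x)^{-1}\Lambda(dx)$, where $c_\infty,c_0\ge0$ and $\Lambda$ is a positive measure. If $h\not\equiv0$ is a Stieltjes function, so is $1/(zh(z))$ [17, Theorems 6.2 and 7.3].

Apply this to $h=\hat g$. In the representation of $1/(z\hat g(z))$ we have $c_\infty=0$, because $z\hat g(z)\to\infty$ as $z\to\infty$. The expansion at $0$ gives $c_0=4/\pi^2$ and $\int x^{-1}\Lambda(dx)=28\zeta(3)/\pi^4$. Put

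$$
v(s)=\frac4{\pi^2}+\int e^{-sx}\Lambda(dx).
$$

Then $\hat g\hat v=1/z$, so (4) holds almost everywhere. It holds everywhere because the convolution is continuous for $\tau>0$. Uniqueness follows from that of the Laplace transform. The remaining assertions follow from $V(d)-4d/\pi^2=\int(1-e^{-dx})x^{-1}\Lambda(dx)$. ∎

The next two lemmas explain the meaning of $V$. Suppose that a Blaschke product may acquire new zeros only where its modulus is already at most $e^{-L}$. Then, for large $L$, it needs about $LV(d)$ zeros to advance a distance $d$.

**Lemma 2.2.** *Let $w_0=0,w_1,\dots,w_r\in\mathbb D$, let $m_0,\dots,m_{r-1}$ be positive integers and let $L>0$. If*

$$
\prod_{l<j}|b_{w_l}(w_j)|^{m_l}\le e^{-L},\qquad j=1,\dots,r,
$$

*then $\sum_{l<r}m_l\ge L\,V(\operatorname{dist}(0,w_r))$.*

**Proof.** Put $\tau_l=\operatorname{dist}(0,w_l)$. Given $0<\tau<\tau_r$, let $j$ be the first index with $\tau_j\ge\tau$. For $l<j$ the triangle inequality gives $\operatorname{dist}(w_l,w_j)\ge\tau-\tau_l>0$. Therefore

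$$
L\le\sum_{l<r,\ \tau_l<\tau}m_l\,g(\tau-\tau_l).
$$

Multiply by $v(\tau_r-\tau)$ and integrate over $(0,\tau_r)$. The left side gives $LV(\tau_r)$. By (4), each index with $\tau_l<\tau_r$ contributes exactly $m_l$ to the right side. ∎

We call positive numbers $\mu_0,\dots,\mu_{J-1}$ *admissible for the length $d$* if, with $h=d/J$,

$$
\sum_{l<j}\mu_l\,g((j-l)h)>1,\qquad j=1,\dots,J. \tag{5}
$$

**Lemma 2.3.** *For all $d,\varepsilon>0$ there are weights, admissible for the length $d$, whose sum is $V(d)+\varepsilon$.*

**Proof.** Choose $s_0$ with $\varepsilon g(s_0)>1$. Then choose $J$ so large that $v(s_0)\int_0^hg<\varepsilon g(d)$. Take $\mu_l=V((l+1)h)-V(lh)$, and add $\varepsilon$ to $\mu_0$.

Let $\tau=jh$. If $\tau\le s_0$, the added term $\varepsilon g(\tau)$ alone proves (5). Otherwise, use $g(\tau-lh)\ge g(\tau+h-s)$ for $lh\le s\le(l+1)h$, together with (4) at $\tau+h$. The sum in (5) is then at least

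$$
\varepsilon g(d)+\int_0^\tau g(\tau+h-s)v(s)\,ds\ \ge\ \varepsilon g(d)+1-v(\tau)\int_0^hg\ >\ 1. \qquad ∎
$$

## 3. An extension of the modified Chebyshev method

Suppose that a curve $\Phi(p)=x+\sum_{k\ge1}\Phi_kp^k$ in $\Omega$ is unknown, but that $x$ and $R(p)=F(\Phi(p))$ are known. We approximate its coefficients by

$$
F'(x)\,c_k=\frac1{p_k^{\,k}}\Big(R(p_k)-F\Big(x+\sum_{l=1}^{k-1}c_l\,p_k^{\,l}\Big)\Big),\qquad k=1,\dots,m. \tag{6}
$$

This uses one Jacobian and $m$ values of $F$. If $R(p)=(1-p)F(x)$, then $c_1$ and $c_2$ are exactly the vectors $\delta$ and $\gamma$ of (1), with $p=p_2$.

**Lemma 3.1.** *Let $\Phi:\mathbb D\to\Omega$ be holomorphic, with $\|\Phi_k\|\le M$ for $k\ge1$, where $M\ge1$. Suppose that $\|[F'(x)]^{-1}\|\le2$ and that $\|F''\|\le1$ on $B(x,1/2)\subseteq\Omega$. For $0<\epsilon\le1$ put*

$$
p_m=\frac{\epsilon}{20M^2},\qquad p_{k-1}=\frac{p_k^{\,k}}{20M^2}\quad(k=m,\dots,2). \tag{7}
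$$

*Then $\|c_k-\Phi_k\|\le20M^2p_k\le\epsilon$ for $k=1,\dots,m$.*

**Proof.** We use induction on $k$. Write $p=p_k$ and $y=x+\sum_{1\le l<k}c_lp^l$. The $p_l$ increase with $l$, so the induction hypothesis gives $\|c_l-\Phi_l\|\le p^k$ for $l<k$. Hence

$$
\|\Phi(p)-y-\Phi_kp^k\|\le2Mp^{k+1}+2p^{k+1}\le4Mp^{k+1}.
$$

In particular $\|\Phi(p)-y\|\le2Mp^k$, and both $\Phi(p)$ and $y$ lie within $4Mp<1/2$ of $x$. By the mean value inequality,

$$
\big\|[F'(x)]^{-1}\big(F(\Phi(p))-F(y)\big)-(\Phi(p)-y)\big\|\le2\cdot4Mp\cdot2Mp^k .
$$

Adding the two estimates and dividing by $p^k$ gives $\|c_k-\Phi_k\|\le(4M+16M^2)p\le20M^2p$. ∎

We apply (6) at a fixed number of nodes on a hyperbolic geodesic, and we keep the coefficients from all earlier nodes.

Fix $d_1>d$ and weights $\mu_0,\dots,\mu_{J-1}$ admissible for the length $d_1$. Put $h=d_1/J$ and $\mu=\sum\mu_l$. Let $\chi:\mathbb D\to D$ be the conformal map with $\chi(0)=0$ and $\chi(\tanh(d/2))=1$, and set

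$$
T(w)=\chi\Big(\frac{\tanh(d/2)}{\tanh(d_1/2)}\,w\Big),\qquad w_j=\tanh\frac{jh}2\quad(0\le j\le J).
$$

Then $T$ is holomorphic near $\overline{\mathbb D}$, $T(w_0)=0$, $T(w_J)=1$ and $\operatorname{dist}(w_l,w_j)=|j-l|h$.

Choose $\sigma>0$ so that the nodes are at least $3\sigma$ apart and $w_J+\sigma<1$. Define

$$
m_l=\lceil\mu_l\ln a\rceil,\qquad B_j=\prod_{l<j}b_{w_l}^{\,m_l},\qquad
\omega_{jlk}=-\frac{B_j(w_j)}{2\pi \mathrm i}\oint_{|w-w_l|=\sigma}\frac{((w-w_l)/\sigma)^k}{B_j(w)\,(w-w_j)}\,dw .
$$

The predictor performs, for $j=0,\dots,J-1$, the following steps:

$$
\begin{cases}
\text{if } j\ge1,\text{ obtain } x_j \text{ from } z_j \text{ by } \nu \text{ Newton steps for } F(x)=(1-T(w_j))F(x_0);\\[2pt]
c_{j0}=x_j-x_0;\\[2pt]
\text{obtain } c_{j1},\dots,c_{j,m_j-1} \text{ from (6), with } x=x_j \text{ and}\\
\qquad R(p)=F(x_j)+\big(T(w_j)-T(w_j+\sigma p)\big)F(x_0);\\[2pt]
z_{j+1}=x_0+\displaystyle\sum_{l\le j}\ \sum_{k<m_l}\omega_{j+1,l,k}\,c_{lk}.
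\end{cases}\tag{8}
$$

Its output is $\hat x=z_J$. The integer $\nu$ and the parameters in (7) are fixed in the next section. As in (1), no scalar coefficient depends on the particular operator or space, and no test is made during the computation.

## 4. Convergence analysis of iterations (8)

Multiplying the norms of $X$ and $Y$ by $K\beta$ and $K\beta^2$, respectively, we may assume that $K=\beta=1$ and $\eta=a\ge1$. Put

$$
u=\xi\circ T,\qquad A(w)=F'(u(w)),\qquad C_0=\max\{1,\max_{\overline{\mathbb D}}|T'|\},\qquad M=2C_0a .
$$

Conditions (ii) and (iii) give, on $\overline{\mathbb D}$,

$$
\|u(w)-x_0\|\le C_0a,\qquad\|A(w)-A(w')\|\le M. \tag{9}
$$

The point $x_j$ is not exactly on the Newton path, so (6) computes the coefficients of a neighbouring path. We first compare the two paths.

**Lemma 4.1.** *Let $w_*\in\mathbb D$ and $e=\|x-u(w_*)\|\le1/(16M)$. There is a holomorphic map $\tilde u:\mathbb D\to\Omega$ such that*

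$$
\tilde u(w_*)=x,\qquad F(\tilde u(w))=F(x)+(T(w_*)-T(w))F(x_0),\qquad\|\tilde u(w)-u(w)\|\le8Me .
$$

**Proof.** Let $r=F(x)-F(u(w_*))$. Taylor's formula gives $\|A(w_*)^{-1}r\|\le2e$. By (9), $\|A(w)^{-1}A(w_*)\|\le1+M\le2M$. Hence $\|A(w)^{-1}r\|\le4Me\le1/4$.

On the ball $\|z\|\le1/2$, the map

$$
z\longmapsto z-A(w)^{-1}\big(F(u(w)+z)-F(u(w))-r\big)
$$

has derivative of norm at most $1/2$, and it moves $0$ by at most $4Me$. It is therefore a contraction of this ball into itself, and its fixed point $z(w)$ satisfies $\|z(w)\|\le8Me$. The successive approximations from $0$ are holomorphic in $w$ and converge uniformly, so $z(w)$ is holomorphic. By uniqueness, $z(w_*)=x-u(w_*)$. Take $\tilde u=u+z$. ∎

**Theorem 4.2.** *Fix $D$, $d_1>d$ and $J$ weights admissible for $d_1$, with sum $\mu$. There are $\nu$ and $a_0$, depending only on these data, and a choice of the parameters in (7), with the following property. For $a\ge a_0$, iterations (8) are well defined and succeed on every problem of $\mathcal P(D,a)$, in any complex Banach spaces. They use at most*

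$$
\mu\ln a+(\nu+1)J\ \text{ values of }F\qquad\text{and}\qquad1+(\nu+1)(J-1)\ \text{ values of }F'.
$$

*In particular, for every $\varepsilon>0$ and all large $a$, it suffices to use $(V(d)+\varepsilon)\ln a$ values of $F$ and a number of Jacobians that depends only on $D$ and $\varepsilon$.*

**Proof.** Choose $\alpha>0$ so that all the sums in (5) are at least $1+2\alpha$. Then

$$
|B_j(w_j)|\le a^{-1-2\alpha},\qquad j=1,\dots,J. \tag{10}
$$

Let $N=\sum m_l\le\mu\ln a+J$. On each circle $|w-w_l|=\sigma$ with $l<j$, every Blaschke factor of $B_j$ has modulus at least $\sigma/2$, and $|w-w_j|\ge\sigma$. Thus $|\omega_{jlk}|\le(2/\sigma)^N$. With $q=1+\mu\ln(2/\sigma)$ and $a$ large, it follows that

$$
\sum_{l,k}|\omega_{jlk}|\le a^q. \tag{11}
$$

In (7) take $M=2C_0a$ and $\epsilon=a^{-q-2\alpha}$. Choose $\nu$ with $2^\nu\alpha\ge q+2\alpha+2$.

We first estimate the extrapolation error with exact data. Let $c^*_{lk}$ be the Taylor coefficients of $p\mapsto u(w_l+\sigma p)-x_0$. The residue theorem gives

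$$
u(w_j)-x_0-\sum_{l<j}\sum_{k<m_l}\omega_{jlk}c^*_{lk}
=\frac{B_j(w_j)}{2\pi\mathrm i}\oint_{|w|=1}\frac{u(w)-x_0}{B_j(w)(w-w_j)}\,dw . \tag{12}
$$

Since $|B_j|=1$ on the unit circle, (9) and (10) bound the right side by $C_0a^{-2\alpha}/(1-w_J)$.

Put $z_0=x_0$. We now prove by induction that

$$
\|z_j-u(w_j)\|\le a^{-\alpha},\qquad\text{and}\qquad\|c_{lk}-c^*_{lk}\|\le2\epsilon\quad(l<j,\ k<m_l).
$$

This is clear for $j=0$. Assume it for some $j<J$.

By (i) and (iii), a Newton step takes an error $e\le1/2$ to an error at most $e^2/(2(1-e))\le e^2$. Hence $e_j=\|x_j-u(w_j)\|\le a^{-2}\epsilon$; for $j=0$ we have $e_0=0$. For large $a$ this gives $8Me_j\le\epsilon\le1/2$.

Lemma 4.1 therefore provides a path $\tilde u$ through $x_j$ with $\|\tilde u-u\|\le\epsilon$. The curve $\Phi(p)=\tilde u(w_j+\sigma p)$ satisfies $F(\Phi(p))=R(p)$, with $R$ as in (8). By Cauchy's estimates, $\|\Phi_k\|\le M$ and $\|\Phi_k-c^*_{jk}\|\le\epsilon$ for $k\ge1$. The remaining hypotheses of Lemma 3.1 hold because $e_j\le1/2$. Consequently $\|c_{jk}-c^*_{jk}\|\le2\epsilon$ for $1\le k<m_j$, and also $\|c_{j0}-c^*_{j0}\|=e_j\le2\epsilon$.

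From (11) and (12), for large $a$,

$$
\|z_{j+1}-u(w_{j+1})\|\le\Big(\frac{C_0}{1-w_J}+2\Big)a^{-2\alpha}\le a^{-\alpha}.
$$

This completes the induction. Since $u(w_J)=x^*$, condition (3) holds once $a^{-\alpha}\le1/8$.

The evaluation counts are read from (8). The last assertion follows from Lemma 2.3 and the continuity of $V$, on taking $d_1$ close to $d$. ∎

**Remark 2.** The increments (7) are extremely small. Theorem 4.2 counts evaluations in exact arithmetic and makes no claim about rounding errors or bit complexity.

## 5. Optimality of the new iterations

### 5.1. A lower bound for all algorithms

Let $f(w)=\sum_{k\ge1}Z_kw^k$, where the $Z_k$ are independent standard complex Gaussian variables. Almost surely $f$ is holomorphic in $\mathbb D$. For a finite Blaschke product $B$ with $B(0)=0$, the *data of $f$ on $B$* are the numbers $f^{(k)}(z)$, where $z$ is a zero of $B$ and $k$ is less than its multiplicity. The following fact is standard; compare [16].

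**Lemma 5.1.** *Given the data of $f$ on $B$, the variable $f(w)$ is complex Gaussian with variance $|B(w)|^2/(1-|w|^2)$. In particular, if $B(w)\ne0$, then $f(w)$ lies in a given disc of radius $\lambda$ with conditional probability at most $\lambda^2/|B(w)|^2$.*

**Proof.** The covariances of the variables $f^{(k)}(z)$ are the inner products of the corresponding functionals on the Hardy space $H^2_0$ of functions vanishing at $0$. So the conditional variance is the squared norm of evaluation at $w$, restricted to the common kernel of the data functionals. This kernel is $BH^2$. Multiplication by $B$ is an isometry, and evaluation at $w$ has squared norm $1/(1-|w|^2)$ on $H^2$.

The last assertion holds because a complex Gaussian density of variance $s^2$ is at most $1/(\pi s^2)$. ∎

The lemma remains valid when each new factor of $B$ is chosen from the data already disclosed. This follows by conditioning one step at a time, as is usual for adaptive Gaussian information [18].

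**Theorem 5.2.** *For every $D$ and $0<\varepsilon<V(d)$ there are $\alpha>0$ and $a_0$ with the following property. Let $n\ge2$ and $a\ge a_0$. Every randomized algorithm with a budget of $(V(d)-\varepsilon)\,n\ln a$ scalar evaluations has success probability at most $a^{-\alpha}$ on some problem of $\mathcal P(D,a)$ in $\mathbb C^n$.*

**Proof.** *The problems.* The level curves of the exterior conformal map of $D$ bound Jordan domains that decrease to $\overline D$. By Carathéodory's kernel theorem [19], their hyperbolic distances from $0$ to $1$ tend to $d$. We can therefore choose a Jordan domain $D_1\supset\overline D$, a conformal map $\psi:D_1\to\mathbb D$ with $\psi(0)=0$, and $c,\alpha\in(0,1)$ such that the disc $|s-1|\le c$ lies in $D$ and

$$
(1-\alpha)\,V\big(\operatorname{dist}(0,\psi(s))\big)\ge V(d)-\varepsilon/2\qquad\text{for }|s-1|\le c. \tag{13}
$$

Choose $r<1$ so that $U=\{|\psi|<r\}$ contains $\overline D$, and put $\varphi=f\circ\psi$. Fix a constant $M$ such that the event

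$$
E=\{\,|\varphi'|\le M-1\text{ and }|\varphi''|\le M-1\text{ on }U\,\}
$$

has probability at least $1/2$. Set

$$
\beta=\eta=1+M,\qquad K=\frac a{(1+M)^2},\qquad\lambda=\frac{2(1+M)^2}a .
$$

Write $x=(s,y,z)\in\mathbb C\times\mathbb C\times\mathbb C^{n-2}$, and define

$$
F(s,y,z)=(s-1,\ y-\varphi(s),\ z),\qquad\Omega=\{s\in U,\ |y-\varphi(s)|<\lambda\},\qquad x_0=0. \tag{14}
$$

The Newton path is $\xi(t)=(t,\varphi(t),0)$. On $E$ we have $\|[F']^{-1}\|\le1+M$ and $\|F''\|\le M$ throughout $\Omega$, and $\|F(x_0)\|=1$. For large $a$ we have $M\le K$, and the balls in (iii), of radius $(1+M)/a$, lie in $\{s\in U,\ |y-\varphi(s)|<\lambda/2\}$. Thus the problem belongs to $\mathcal P(D,a)$ on $E$.

Run the algorithm on (14), stopping it if it is about to exceed its budget. Let $G$ be the event that its output $\hat x=(\hat s,\hat y,\hat z)$ lies in $\Omega$ and satisfies $|\hat s-1|\le c$. On $E$, and for large $a$, success implies $G$. We show that

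$$
\mathbb P(G)\le a^{-\alpha}/2. \tag{15}
$$

Put $N=(V(d)-\varepsilon)\ln a$. Since $\binom{n+k-1}k\ge k+1$ for $n\ge2$, the orders $k_j$ of the requests satisfy $\sum(k_j+1)\le N$. We treat the output as one further request of order $0$.

*An auxiliary run.* With the same seed, answer the requests by the following rule, starting from $B(w)=w$. Consider a request of order $k$ at $(s,y,z)$.

- If $s\notin U$, answer that the point is outside $\Omega$.
- If $s\in U$ and $|B(\psi(s))|>a^{\alpha-1}$, give the same answer without looking at $f$. Call this a *refusal*.
- Otherwise *accept* the request. Replace $B$ by $B\,b_{\psi(s)}^{\,k+1}$, disclose the data of $f$ on the new $B$, and give the true answer, which these data determine.

At every moment, the history of this run is determined by the seed and the disclosed data. A refusal is false only if $|y-f(\psi(s))|<\lambda$. By Lemma 5.1, the probability of at least one false refusal is at most

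$$
(N+1)\,\lambda^2a^{2-2\alpha}=4(N+1)(1+M)^4a^{-2\alpha}\le a^{-\alpha}/2
$$

for large $a$.

*Conclusion.* If no refusal is false, the auxiliary run coincides with the true run. Suppose that $G$ also occurs. Then the final request is accepted. The point $w_0=0$, followed by the points $\psi(s)$ of the accepted requests, satisfies the hypothesis of Lemma 2.2 with $m_0=1$ and $L=(1-\alpha)\ln a$. The total multiplicity before the final request is at most $N+1$. By (13),

$$
N+1\ge(V(d)-\varepsilon/2)\ln a,
$$

which is false for large $a$. This proves (15).

Since $\mathbb P(E)\ge1/2$, Fubini's theorem gives a realization $\varphi$ in $E$ for which $G$ has probability at most $a^{-\alpha}$ with respect to the seed. ∎

We can now state the main result.

**Theorem 5.3.** *Let $n\ge2$, let $D$ be a bounded Jordan domain containing $0$ and $1$, and let $d$ be their hyperbolic distance in $D$. Then, in the model of Section 2,*

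$$
\lim_{a\to\infty}\frac{\operatorname{comp}(n,D,a)}{n\ln a}
=\lim_{a\to\infty}\frac{\operatorname{comp}^{\rm ran}(n,D,a)}{n\ln a}=V(d).
$$

**Proof.** By Theorems 4.2 and 5.2, for every small $\varepsilon>0$ and all large $a$,

$$
(V(d)-\varepsilon)\,n\ln a\le\operatorname{comp}^{\rm ran}\le\operatorname{comp}\le(V(d)+\varepsilon)\,n\ln a+C(D,\varepsilon)\,n^2. \qquad ∎
$$

**Remark 3.** The proof of the lower bound is unchanged if all of $F(x),F'(x),\dots,F^{(k)}(x)$ are supplied together for the price of $k+1$ values of $F$.

### 5.2. Polynomial systems

For deterministic algorithms, the lower bound does not depend on the restricted domain in (14). It also holds for the weaker task of reducing the residual by a sufficiently large fixed factor.

**Theorem 5.4.** *For every $D$ and $0<\varepsilon<V(d)$ there is $c>0$ such that the following holds for $n\ge2$ and all large $a$. For every deterministic algorithm with budget $(V(d)-\varepsilon)\,n\ln a$, there is a polynomial map $\tilde F:\mathbb C^n\to\mathbb C^n$ in $\mathcal P(D,a)$ on which it fails, and for which its output satisfies $\|\tilde F(\hat x)\|\ge c\,\|\tilde F(x_0)\|$. No bound on the degree is claimed.*

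**Proof.** Keep the notation of the proof of Theorem 5.2. Run the algorithm on (14), answering requests outside $\Omega$ with the values and derivatives of the map $(s-1,1,z)$. This defines a deterministic algorithm for (14), so there is a realization $\varphi$ in $E$ for which $G$ does not occur. Consider the finitely many requests of that run, including the output.

We use Runge's theorem with interpolation. Let $Q$ be a closed Jordan domain together with finitely many points. A function holomorphic near $Q$ is a uniform limit on $Q$ of polynomials that agree with it, to any prescribed finite order, at finitely many prescribed points of $Q$. (Apply Runge's theorem on a slightly larger set and add a small Hermite correction; see [12].) Below, agreement is always to the highest order requested.

First choose a polynomial $\tilde\varphi$ such that:

- $|\tilde\varphi'|,|\tilde\varphi''|\le M$ on a fixed neighbourhood of $\overline D$;
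- $\tilde\varphi$ agrees with $\varphi$ at $0$, at $1$ and at every requested $s\in U$;
- $|y-\tilde\varphi(s)|\ge\lambda$ for every request with $s\notin U$.

The number $y-\tilde\varphi(s)$ then has modulus less than $\lambda$ exactly for the requests in $\Omega$. Next choose a polynomial $P$, close to the identity on the disc of radius $3\lambda/4$ about $0$, such that:

- $|P'|\le2$ and $|P''|\le1$ on the disc of radius $\lambda/2$;
- $P$ agrees with the identity at $0$ and at the numbers $y-\tilde\varphi(s)$ of the requests in $\Omega$;
- $P$ agrees with the constant $1$ at the numbers $y-\tilde\varphi(s)$ of the other requests.

Put $\tilde F(s,y,z)=(s-1,\ P(y-\tilde\varphi(s)),\ z)$. Its Newton path is $(t,\tilde\varphi(t),0)$, and it ends at the same point $x^*$. Conditions (i) and (ii) hold because $P'(0)=1$. On the balls of (iii), $\|\tilde F''\|\le(1+M)^2+2M\le K$ for large $a$.

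The algorithm receives the same answers on $\tilde F$, so it returns the same point $\hat x$ and fails. Since $G$ does not occur, either $|\hat s-1|>c$ or the second component of $\tilde F(\hat x)$ equals $1$. Finally, $\|\tilde F(x_0)\|=1$. ∎

### 5.3. Methods with one Jacobian

For $J=1$, scheme (8) is a single multipoint Chebyshev step in a conformal parameter. Like (1), it uses no derivative except $F'(x_0)$. It is asymptotically optimal among deterministic methods of this kind when the dimension is unrestricted.

**Theorem 5.5.** *Let $N_1(D,a)$ be the least $N$ such that, in every dimension, some deterministic algorithm succeeds on $\mathcal P(D,a)$ using only $F'(x_0)$ and $N$ values of $F$. Then*

$$
\lim_{a\to\infty}\frac{N_1(D,a)}{\ln a}=\frac1{\ln\coth(d/2)} .
$$

**Proof.** The upper bound is Theorem 4.2 with $J=1$, $\mu_0$ slightly larger than $1/g(d_1)$, and $d_1$ close to $d$.

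For the lower bound we use the resisting-oracle argument of [20]. Take $\psi$ and $U$ as above, and let $n=2N+4$. For orthonormal vectors $e_1,\dots,e_{N+2}\in\mathbb C^{n-1}$, put $Sy=\sum_{k\le N+1}\langle y,e_k\rangle e_{k+1}$ and

$$
F(s,y)=\big(s-1,\ y-\psi(s)(e_1+Sy)\big),\qquad(s,y)\in U\times\mathbb C^{n-1},\qquad x_0=0 .
$$

The Newton path is $\big(t,\sum_{k=1}^{N+2}\psi(t)^ke_k\big)$. Since $|\psi|<r<1$ on $U$ and $\|S\|\le1$, conditions (i) and (ii) hold with constants $\beta,\eta$ that depend only on $\psi$ and $U$. The same is true of a bound for $F''$ in a fixed neighbourhood of the path. So the problem belongs to $\mathcal P(D,a)$ for all large $a$, with $K=a/(\beta\eta)$.

Fix $e_1$, which determines $F'(x_0)$. When the $k$th value is requested, choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to the $y$-components of the first $k$ requests. The $k$th answer then depends only on $e_1,\dots,e_{k+1}$. Finally, choose $e_{N+2}$ orthogonal to the earlier vectors and to the $y$-components of all requests and of the output.

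The error is at least $|\psi(1)|^{N+2}$, whereas success requires an error at most $\eta/(8a)$. Hence $N\ge\ln a/g(\operatorname{dist}(0,\psi(1)))-O(1)$. Now let $D_1$ decrease to $\overline D$. ∎

For long paths, the constant in Theorem 5.5 is asymptotic to $e^d/2$. Allowing a number of Jacobians that is still independent of $a$ reduces it to about $4d/\pi^2$.

## 6. Application of the new iterations

We build an example from the test equation $\sin z=1/3$ of [2]. Let $z^*=\arcsin(1/3)$ and $D=\{|t-\tfrac12|<0.55\}$, so that $d=2\ln21=6.089\ldots$. Let $\varphi$ be holomorphic near $\overline D$, with $\varphi(0)=0$. For large $\kappa$, consider the system

$$
F(s,y)=\Big(s-1,\ \frac1\kappa\Big[\sin\big(z^*+\kappa(y-\varphi(s))\big)-\frac13\Big]\Big),\qquad x_0=(0,0),
$$

to which the algorithm has access only through evaluations.

The Newton path is $(t,\varphi(t))$. Along it $F'$ does not depend on $\kappa$, so $\beta$ and $\eta$ are constants. Within distance $1/\kappa$ of the path we have $\|F''\|=O(\kappa)$. Hence (i)–(iii) hold with $a$ proportional to $\kappa$. Other solutions lie at distance of order $1/\kappa$ from $x^*$, so the precision in (3) is of the order needed to select the right one.

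Consider first a Taylor predictor of fixed degree $k$. For $\varphi(s)=s^{k+1}$, a step of length $h$ from a point of the path has error $h^{k+1}$. Keeping the predictions in the balls of (iii) then takes at least a constant times $a^{1/(k+1)}$ steps. This is $a^{1/2}$ for the Newton predictor and $a^{1/3}$ for the Chebyshev predictor.

Iterations (8) need only $\mu\ln a+O(1)$ values of $F$ and $O(1)$ Jacobians. Table 1 gives the constant $\mu$ for three choices of weights. Since the inequalities (5) are strict, weights admissible for $d$ remain admissible for some $d_1>d$.

**Table 1.** Values of $F$ per unit of $\ln a$ for $d=2\ln21$.

| Nodes $J$ | Admissible weights | $\mu$ |
|---|---|---|
| $1$ | $\mu_0=220.6$ | $220.6$ |
| $7$ | $\mu_0=1.13,\ \mu_1=\dots=\mu_6=0.68$ | $5.21$ |
| large | those of Lemma 2.3 | $V(d)+\varepsilon$, where $2.46<V(d)<2.82$ |

By Theorem 5.3, no algorithm for the whole class $\mathcal P(D,a)$ achieves a constant below $V(d)$. Once (8) has produced $\hat x$, iteration (1) converges from it to $x^*$ with order at least three.
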